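# Critical Horizons in Neural ODEs: Impact of Superlinear Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel theory of wide Neural Ordinary Differential Equations (ODEs) assumes activations of at most linear growth. Without this assumption, the forward pass can escape to infinity before the output is read. In this paper, we ask how long a wide Neural ODE survives and whether it can be trained while it does. For activations whose values, slopes and curvatures grow like $e^{o(a^2)}$, we identify a deterministic *critical horizon* $T_*$. Below $T_*$, the model is well posed with high probability, its Neural Tangent Kernel (NTK) converges, and gradient descent converges globally for every non-affine activation. This includes polynomials, although all their finite-depth discretizations have kernels of finite rank. For coercive activations, such as polynomials of even degree, the threshold is sharp: the blow-up time of the finite-width ODE converges in probability to $T_*$. For the quadratic activation, $T_*=c_\star\sqrt d/(\sigma_u\sigma_w)$ with $0.906<c_\star<1.055$.

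## 1 Introduction

Neural ODEs (Chen et al., 2018) replace a stack of layers by the flow of one vector field. Gao et al. (2025) studied how the activation governs their training. They established global convergence at large width for non-polynomial activations $\phi$ with $\phi$ and $\phi'$ globally Lipschitz. They also reported an experiment outside this theory: with the quadratic activation, the empirical NTK was positive definite and the loss decreased. The quadratic violates both hypotheses, and its forward ODE need not have a solution on the prescribed interval. This raises our question: *what is the lifespan of a wide Neural ODE with a superlinear activation, and is survival enough for trainability?*

The first difficulty is well-posedness. Existing proofs compare the ODE with a finite-depth ResNet through Grönwall's inequality, using a Lipschitz constant independent of the width. A superlinear activation has no such constant. An error that is small on average may sit on a few neurons and make them explode. Gradient descent creates the same danger, since its updates depend on the weights.

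The second difficulty is to prove that blow-up occurs. The weights have random signs, so no comparison principle is available. Divergence of the infinite-width kernel shows that the finite-width state becomes large, but a large state might return.

We address both difficulties. Our contributions are as follows.

1. We define the critical horizon $T_*$ and prove that the Neural ODE survives to every earlier time. The proof follows Euler schemes up to depth $n^{3/4}$, where $n$ is the width, and shows that their differences are spread over many neurons.
2. For coercive activations, we prove that the finite-width ODE blows up at time $T_*+o(1)$. The integrated activity lies in the positive orthant, on which a square Gaussian matrix is well conditioned.
3. Below $T_*$, we obtain the Neural Network Gaussian Process (NNGP) and NTK limits. Both are strictly positive definite (SPD) for every non-affine activation.
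4. We prove global convergence of gradient descent throughout this range, with a learning rate independent of the width.

Proofs are in the appendices. Appendix I discusses earlier work and the ideas we borrow.

## 2 Preliminaries

### 2.1 Neural ODEs

We use the model of Gao et al. (2025). For $x\in\mathbb S^{d-1}$,
$$f(x;\theta)=\frac{\sigma_v}{\sqrt n}v^\top\phi(h_T),\qquad h_0=\sqrt q\,Ux,\qquad \dot h_t=A\phi(h_t),\tag{1}$$
where $q=\sigma_u^2/d$, $A=\sigma W/\sqrt n$ and $\sigma=\sigma_w$. The parameters $\theta=\mathrm{vec}(U,W,v)$ consist of $U\in\mathbb R^{n\times d}$, $W\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$. Their initial value $\theta^0$ has independent $\mathcal N(0,1)$ entries. The dimension $d$ and the positive numbers $\sigma_u,\sigma_w,\sigma_v,T$ are fixed.

The *lifespan* $\tau_n(x)$ is the maximal existence time of $h_t$ at initialization. We write "w.h.p." for "with probability tending to one as $n\to\infty$". The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell^p$ norm.

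**Assumption 1.** The activation $\phi$ is $C^1$. There is a nondecreasing function $\omega(r)\ge1+r$ with $\log\omega(r)=o(r^2)$ as $r\to\infty$ such that
$$|\phi(a)|+|\phi'(a)|\le\omega(|a|),\qquad|\phi'(a)-\phi'(b)|\le\omega(|a|+|b|)\,|a-b|.$$

This assumption holds throughout. It covers the smooth Lipschitz activations of Gao et al., all polynomials, squared ReLU, $\exp$ and $\cosh$. It is close to the limit of what a kernel theory allows: for $\phi(a)=e^{ca^2}$ with $4cq\ge1$, the coordinates of $\phi(h_0)$ already have infinite second moment.

### 2.2 Neural Tangent Kernel

On the open set of parameters for which $h_t$ exists on $[0,T]$, the output is $C^1$ in $\theta$, and
$$\nabla_vf=\frac{\sigma_v}{\sqrt n}\phi(h_T),\qquad\nabla_Wf=\frac\sigma{\sqrt n}\int_0^T\lambda_t\phi(h_t)^\top dt,\qquad\nabla_Uf=\sqrt q\,\lambda_0x^\top.\tag{2}$$
The adjoint state solves
$$-\dot\lambda_t=\mathrm{diag}(\phi'(h_t))A^\top\lambda_t,\qquad \lambda_T=\sigma_v\,\mathrm{diag}(\phi'(h_T))v/\sqrt n.$$
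The NTK is $K_\theta(x,\bar x)=\langle\nabla_\theta f(x;\theta),\nabla_\theta f(\bar x;\theta)\rangle$. Given fixed data $(x_i,y_i)_{i\le N}$, gradient descent is
$$\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k),\qquad\mathcal L(\theta)=\tfrac12\sum_i(f(x_i;\theta)-y_i)^2.$$

## 3 Well-Posedness and the Critical Horizon

### 3.1 The Mean-Field Flow

Consider a probability space generated by independent standard Gaussians $Z_1,\dots,Z_d,\Xi,G_1,G_2,\dots$. Let $\mathcal G\subset L^2$ be their closed linear span. Fix a linear isometry $\mathcal A$ from $L^2$ into the closed span of the $G_j$. The infinite-width counterpart of (1) is the following ODE in $\mathcal G$:
$$u_0(x)=\sqrt q\,Z^\top x,\qquad\dot u_t=\sigma\mathcal A\phi(u_t).\tag{3}$$
A bar marks quantities belonging to a second input $\bar x$. The covariance of (3) satisfies the known kernel equation
$$\mathbb E[u_s\bar u_t]=q\,x^\top\bar x+\sigma^2\int_0^s\!\!\int_0^t\mathbb E[\phi(u_{s'})\phi(\bar u_{t'})]\,dt'ds'.\tag{4}$$

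**Proposition 1.** *Equation (3) has a unique maximal solution on an interval $[0,T_*)$. Neither $T_*\in(0,\infty]$ nor $Q(t)=\mathbb Eu_t^2$ depends on $x$ or $\mathcal A$. If $T_*<\infty$, then $Q(t)\to\infty$ as $t\uparrow T_*$. Moreover, $T_*<\infty$ in each of the following cases:*

1. *$\phi$ is a polynomial of degree at least two;*
2. *for some $c>0$ and $r>1$, we have $\mathbb E\phi(sZ_1)\ge cs^r$ for all $s\ge\sqrt q$.*

We call $T_*$ the *critical horizon*. The second case includes squared ReLU, $\exp$ and $\cosh$. For Lipschitz activations, $T_*=\infty$.

### 3.2 Below the Critical Horizon

There is no almost sure existence theorem at fixed width. If $\phi(a)=a^2$ and all $W_{ij}\ge1$, then $s_t=\sum_ih_{t,i}$ satisfies $\dot s_t\ge\sigma s_t^2/\sqrt n$. Blow-up before any given positive time therefore has positive probability. Below $T_*$, this probability vanishes as the width grows.

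**Theorem 1.** *Let $T<T_*$ and $x\in\mathbb S^{d-1}$. For a constant $C$ independent of $n$, w.h.p.*
$$\tau_n(x)>T\qquad\text{and}\qquad\sup_{t\le T}\|h_t\|_\infty\le C\sqrt{\log n}.$$
*Moreover, $\|h_T\|^2/n\to Q(T)$ in probability.*

Training requires existence for all nearby parameters simultaneously.

**Proposition 2.** *Fix $T<T_*$, $x\in\mathbb S^{d-1}$ and $R>0$. W.h.p., for every $\theta$ with $\|\theta-\theta^0\|\le R$, the forward ODE has a solution on $[0,T]$, and*
$$\|\nabla_\theta f(x;\theta)-\nabla_\theta f(x;\theta^0)\|\le n^{-1/2+o(1)}.$$

### 3.3 Above the Critical Horizon

Whenever $T_*<\infty$, Theorem 1 implies that $\sup_{t<\min(\tau_n,T_*)}\|h_t\|/\sqrt n\to\infty$ in probability. To obtain a true singularity, we add one condition. Call $\phi$ *coercive* if, after possibly replacing $\phi$ by $-\phi$, there are $c>0$, $C_0\ge0$ and $r>1$ such that
$$\phi(a)\ge c|a|^r-C_0\qquad\text{for all }a\in\mathbb R.\tag{5}$$
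Nonconstant polynomials of even degree are coercive, and so is $\cosh$.

**Theorem 2.** *If $\phi$ is coercive, then $\tau_n(x)\to T_*$ in probability for every $x\in\mathbb S^{d-1}$.*

## 4 NNGP and NTK Below the Critical Horizon

The forward kernel is $\Sigma^*(x,\bar x)=\sigma_v^2\,\mathbb E[\phi(u_T)\phi(\bar u_T)]$. For the backward kernel, define $\zeta^s_t\in\mathcal G$ by
$$\zeta_t^s=\Xi\quad(t\le s),\qquad\dot\zeta_t^s=\sigma\mathcal A[\phi'(u_t)\zeta_t^s]\quad(t>s),\tag{6}$$
and put $\Lambda(s,t)=\sigma_v^2\,\mathbb E[\phi'(u_T)\zeta_T^s\,\phi'(\bar u_T)\bar\zeta_T^t]$.

**Theorem 3.** *Let $T<T_*$. The finite-dimensional distributions of $f(\cdot;\theta^0)$ converge to those of a centered Gaussian process with covariance $\Sigma^*$. Moreover, $K_{\theta^0}(x,\bar x)$ converges in probability to*
$$K_\infty(x,\bar x)=\Sigma^*(x,\bar x)+\sigma^2\int_0^T\!\!\int_0^T\mathbb E[\phi(u_s)\phi(\bar u_t)]\Lambda(s,t)\,ds\,dt+q\,x^\top\bar x\,\Lambda(0,0).$$

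Here the output and NTK may be assigned arbitrary values when the forward solution does not exist.

## 5 Global Convergence Analysis

For a polynomial activation of degree $p$, an Euler ResNet with $L$ steps is a polynomial in $x$ of degree at most $p^{L+1}$. Its NTK has rank at most $\binom{d+p^{L+1}}d$, whatever the width. Continuous depth removes this obstruction at every positive horizon.

**Proposition 3.** *Suppose $\phi$ is not affine, $0<T<T_*$, and $x_1,\dots,x_N\in\mathbb S^{d-1}$ satisfy $x_i\ne\pm x_j$ for $i\ne j$. Then the Gram matrices of $\Sigma^*$ and $K_\infty$ are positive definite. If $\phi$ is a polynomial of even degree, it suffices that the inputs are distinct.*

Neither hypothesis can be dropped in general. An affine activation gives an affine model, and an odd activation forces $f(-x;\theta)=-f(x;\theta)$.

**Theorem 4.** *Under the hypotheses of Proposition 3, let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $[K_\infty(x_i,x_j)]$. Fix $0<\eta\le1/\lambda_+$. W.h.p., all iterates of gradient descent are well defined, and for every $k\ge0$,*
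$$\|\theta^k-\theta^0\|\le\frac{4\sqrt{\lambda_+\mathcal L(\theta^0)}}{\lambda_-},\qquad\mathcal L(\theta^k)\le\Big(1-\frac{\eta\lambda_-}2\Big)^{2k}\mathcal L(\theta^0).$$

For coercive activations, Theorems 2 and 4 give a dichotomy. If $T<T_*$, the wide model trains to zero loss w.h.p. If $T>T_*$, its initial loss is undefined w.h.p.

## 6 The Quadratic Activation

We return to the activation that prompted the question.

**Corollary 1.** *Let $\phi(a)=a^2$. There is an absolute constant*
$$\frac\pi{2\sqrt3}\le c_\star\le\frac{\sqrt{10}}3$$
*such that $T_*=c_\star\sqrt d/(\sigma_u\sigma_w)$. If $\sigma_u\sigma_wT/\sqrt d<c_\star$, gradient descent as in Theorem 4 fits any fixed labels on distinct unit inputs w.h.p. If $\sigma_u\sigma_wT/\sqrt d>c_\star$, the forward pass blows up on each of these inputs w.h.p.*

Gao et al. recommend $\sigma_w=O(1/T)$ for numerical stability. For the quadratic activation, this scaling is necessary for the model to exist, and it has a sharp constant.

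## 7 Conclusions

Global Lipschitz continuity and non-polynomiality are both unnecessary for the global convergence of wide Neural ODEs. Under Assumption 1, it suffices that the activation is non-affine and the horizon is subcritical. For coercive activations, the critical horizon is also the limiting blow-up time.

Two questions remain. For non-coercive activations such as $a^3$ and squared ReLU, we prove that the normalized state becomes unbounded at $T_*$, but not that the finite-width solution becomes singular there. We also do not quantify the required width as $T\uparrow T_*$.

## A Useful Mathematical Results

**(A1) Singular values** (Vershynin, 2010, Corollary 5.35). For an $a\times b$ standard Gaussian matrix $G$, the bound $\|G\|\le\sqrt a+\sqrt b+t$ fails with probability at most $2e^{-t^2/2}$. If $a\ge b$, the same holds for $s_{\min}(G)\ge\sqrt a-\sqrt b-t$.

**(A2) Gaussian vectors** (Ledoux and Talagrand, 1991, Chapters 1 and 3). A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. If $X$ is centered Gaussian and $\mathbb P(\|X\|\le a)\ge1/2$, then $\mathbb E\|X\|^2\le Ca^2$ for an absolute constant $C$.

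**(A3) Gordon's inequality** (Gordon, 1985). For compact $K\subset\mathbb S^{n-1}$, let $\mathsf w(K)=\mathbb E\max_{y\in K}\langle\gamma,y\rangle$, where $\gamma\sim\mathcal N(0,I_n)$. For two such sets,
$$\mathbb E\min_{y\in K_1}\max_{z\in K_2}z^\top Wy\ge\mathsf w(K_2)-\mathsf w(K_1).$$

**(A4) Uniform law of large numbers** (Jennrich, 1969, Theorem 2). Suppose $F(\gamma,c)$ is measurable in $\gamma$, continuous in $c$ on a compact Euclidean set, and dominated by an integrable function of $\gamma$. Then its averages over i.i.d. samples converge to $\mathbb EF(\gamma,c)$ uniformly in $c$, almost surely.

**(A5) Riesz–Thorin interpolation.** Every matrix $X$ satisfies
$$\|X\|_{\ell^{3/2}\to\ell^3}\le\big(\max_{i,j}|X_{ij}|\big)^{1/3}\|X\|^{2/3}.$$

## B The Mean-Field Flow

### B.1 Existence

For $u,u'$ in a bounded subset of $\mathcal G$, the difference $u-u'$ is Gaussian. Hence
$$\|\phi(u)-\phi(u')\|_{L^2}\le\|\omega(|u|+|u'|)\|_{L^4}\|u-u'\|_{L^4}\le C\|u-u'\|_{L^2}.$$
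By the same Hölder argument, $(u,\zeta)\mapsto\phi'(u)\zeta$ is Lipschitz from bounded subsets of $\mathcal G^2$ to $L^2$.

The Picard–Lindelöf theorem gives a unique maximal solution of (3), whose norm tends to infinity if its lifespan is finite. The linear equation (6) is solvable on the same interval. Euler's method for the joint system converges uniformly on compact subintervals.

The covariances of the Euler iterates follow a recursion that does not involve $\mathcal A$ and involves the inputs only through their inner products. Thus $Q$ is independent of $x$ and $\mathcal A$. By the blow-up alternative, so is $T_*$.

### B.2 A Lower Bound for Polynomial Activations

**Lemma 1.** *Let $p\ge2$ be an integer and $\alpha>0$. Set $b_0=q$, and for $j\ge1$ define $j^2b_j$ as $\alpha$ times the coefficient of $z^{j-1}$ in $(\sum_ib_iz^i)^p$. Then $b_j\ge q(2j+1)\gamma^j$, where $\gamma=\frac3{10}\alpha q^{p-1}$.*

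*Proof.* By induction,
$$j^2b_j\ge\alpha q^{p-2}\sum_{i<j}b_ib_{j-1-i}\ge\alpha q^p\gamma^{j-1}\frac{j(2j^2+1)}3.$$
It remains to note that $2j^2+1-\frac9{10}j(2j+1)=(2j-5)(j-2)/10\ge0$ for every integer $j$. ∎

Let $\phi$ have degree $p\ge2$ and leading coefficient $a_p$. Regard $S=\mathbb E[u_s\bar u_t]$ as a kernel on $[0,T_*)\times\mathbb S^{d-1}$, and write $\succeq$ for the positive semidefinite order. Projecting $\phi(u_s)$ onto the $p$-th Wiener chaos gives
$$\mathbb E[\phi(u_s)\phi(\bar u_t)]\succeq a_p^2\,p!\,S^p,\tag{7}$$
where powers of kernels are pointwise. Put $\alpha=\sigma^2a_p^2p!$ and
$$\Psi(S)=q\,x^\top\bar x+\alpha\int_0^s\!\!\int_0^tS^p.$$
By (4) and (7), $S\succeq\Psi(S)$. By the Schur product theorem, $\Psi$ is monotone on positive semidefinite kernels. Hence $S\succeq\Psi^k(0)$ for every $k$.

Inductively, $\Psi^k(0)$ is a nonnegative combination of the kernels $(st)^j(x^\top\bar x)^{1+j(p-1)}$, and its coefficient is $b_j$ for $j<k$. Therefore
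$$S\succeq\sum_{j<k}b_j(st)^j(x^\top\bar x)^{1+j(p-1)}\qquad\text{for every }k.\tag{8}$$

### B.3 Proofs of Proposition 1 and Corollary 1

For a polynomial, (8) and Lemma 1 give $Q(t)\ge q\sum_j(\gamma t^2)^j$. Thus $T_*\le\gamma^{-1/2}$.

In the second case of Proposition 1, put $w(t)=\int_0^t\mathbb E\phi(u_s)\,ds$. Since
$$Q(t)=q+\sigma^2\Big\|\int_0^t\phi(u_s)\,ds\Big\|_{L^2}^2,\tag{9}$$
we have $\dot w\ge c(q+\sigma^2w^2)^{r/2}$. This forces $T_*<\infty$ and proves Proposition 1.

Now let $\phi(a)=a^2$. If $u_t$ solves (3) for $q=\sigma=1$, then $\sqrt q\,u_{\sigma\sqrt q\,t}$ solves it in general. We may therefore take $q=\sigma=1$ and define $c_\star=T_*$.

For the lower bound, put $w=\sqrt3\int_0^tQ$. Since $\|u_t^2\|_{L^2}=\sqrt3Q(t)$, equation (9) gives $Q\le1+w^2$. Thus $w\le\tan(\sqrt3t)$, and $c_\star\ge\pi/(2\sqrt3)$.

For the upper bound, fix one input. Then $S\ge1$ pointwise, and
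$$\mathbb E[u_s^2u_t^2]=Q(s)Q(t)+2S^2\ge3S^2.$$
Iterating (4) pointwise gives $Q(t)\ge\sum_jb_jt^{2j}$, with $p=2$ and $\alpha=3$ in Lemma 1. Hence $c_\star^2\le10/9$. The remaining assertions of Corollary 1 follow from Theorems 2 and 4. ∎

## C Euler Schemes of Growing Depth

In Appendices C–E, we fix $T<T_*$ and take $n$ large. Constants may depend on $\phi,T,d$ and the variance parameters, but never on $n$ or a number of Euler steps. Bounds written $n^{o(1)}$ are deterministic.

Let $\xi\sim\mathcal N(0,I_n)$ be independent of $\theta^0$. We use without further mention that, w.h.p., $\|A\|\le3\sigma$, $\|\xi\|\le2\sqrt n$, $\|v\|\le2\sqrt n$ and $\|v\|_\infty\le\log n$.

### C.1 Flat Subspaces

The function $\ell(r)=r\log(en/r)$ is increasing on $[1,n]$. Write $y_{\mathcal I}$ for the restriction of $y\in\mathbb R^n$ to an index set $\mathcal I$, and define the norm
$$\|y\|_\psi=\max_{\mathcal I\ne\emptyset}\frac{\|y_{\mathcal I}\|}{\sqrt{\ell(|\mathcal I|)}}.$$
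The $r$-th largest $|y_i|$ is at most $\|y\|_\psi\sqrt{\log(en/r)}$. Consequently,
$$\|y\|_\psi\le\|y\|\le\sqrt n\|y\|_\psi,\qquad\|y\|_4\le Cn^{1/4}\|y\|_\psi,\qquad\|y\|_\infty\le\sqrt{\log(en)}\,\|y\|_\psi.$$

Call a subspace $V$ *$k$-flat* if
$$\|y_{\mathcal I}\|^2\le C_\flat\frac{k+\ell(|\mathcal I|)}n\|y\|^2\qquad\text{for all }y\in V,\ \mathcal I\ne\emptyset,$$
where $C_\flat$ is a sufficiently large constant depending only on $d$. On such a subspace,
$$\|y\|_\psi\le C\sqrt{1+\frac k{\log n}}\,\frac{\|y\|}{\sqrt n},\qquad\|y\|_\infty\le C\sqrt{\frac{k+\log n}n}\,\|y\|.\tag{10}$$

A *computation with $k$ queries* chooses vectors $y_1,\dots,y_k$, where $y_j$ is a measurable function of $U,\xi,Ay_1,\dots,Ay_{j-1}$. Its *span* is the span of the columns of $U$, the vector $\xi$, and the answers $Ay_1,\dots,Ay_k$.

**Lemma 2.** *The span of a computation with at most $k\le n/5$ queries is $k$-flat with probability at least $1-n^{-10}$.*

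*Proof.* Apply Gram–Schmidt to the queries to obtain orthonormal vectors $o_1,\dots,o_k$. If a query supplies no new direction, choose a new one measurably from the earlier ones.

Each $o_j$ is determined by $U,\xi,Wo_1,\dots,Wo_{j-1}$. Given these, $W$ remains standard Gaussian on the orthogonal complement of $o_1,\dots,o_{j-1}$. Thus
$$G=[U,\xi,Wo_1,\dots,Wo_k]\tag{11}$$
has independent standard Gaussian entries, and its range contains the span.

By (A1), $s_{\min}(G)\ge\sqrt n/4$ outside an event of exponentially small probability. A given submatrix with $r$ rows has norm at most $\sqrt r+\sqrt{k+d+1}+\sqrt{30\ell(r)}$, except with probability $2e^{-15\ell(r)}$. There are at most $e^{\ell(r)}$ such submatrices, and $\ell(r)\ge\log n$. A union bound finishes the proof. ∎

The next lemma replaces the global Lipschitz constant.

**Lemma 3.** *Fix $B\ge1$ and put $M_B=\omega(B\sqrt{\log(en)})^2=n^{o(1)}$. Suppose $\|w\|_\psi\le B$ and $|a_i|\le\omega(|w_i|)^2$ for all $i$. Then $\|a\|_\infty\le M_B$ and $\|a\|_4\le C_Bn^{1/4}$. If $V$ is $k$-flat and $kM_B^2\le n$, then*
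$$\|\mathrm{diag}(a)y\|\le C_B\|y\|\qquad\text{for all }y\in V.$$

*Proof.* The first bound is immediate. The growth condition on $\omega$ gives
$$\sum_ia_i^4\le C_B\sum_{r\le n}(en/r)^{1/2}\le C_Bn.$$
Hence the set $\mathcal I_s=\{i:|a_i|>s\}$ has density at most $\varrho_s=\min(1,C_Bs^{-4})$. By flatness,
$$\|\mathrm{diag}(a)y\|^2=\int_0^{M_B}2s\|y_{\mathcal I_s}\|^2ds\le C_\flat\|y\|^2\Big(\frac{kM_B^2}n+\int_0^\infty2s\varrho_s\log\frac e{\varrho_s}\,ds\Big).$$
The last integral is finite. ∎

### C.2 Fixed Depth

We discretize the hidden state together with a tangent vector. For a pair $y=(h,z)$, define $\Phi(y)=(\phi(h),\phi'(h)z)$ coordinatewise. The norm of a pair is the sum of the norms of its components.

Let $\|y\|_\psi,\|y'\|_\psi\le B$, and put $w=|h|+|z|+|h'|+|z'|$. Coordinatewise, both components of $\Phi(y)$ are bounded by $\omega(w)^2$. Both components of $\Phi(y)-\Phi(y')$ are bounded by $\omega(w)^2(|h-h'|+|z-z'|)$. Lemma 3 and Hölder's inequality give
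$$\|\Phi(y)\|\le C_B\sqrt n,\qquad\|\Phi(y)-\Phi(y')\|\le C_B\sqrt n\,\|y-y'\|_\psi.\tag{12}$$
If, in addition, all four components lie in a $k$-flat subspace with $k\le n^{0.9}$, then
$$\|\Phi(y)-\Phi(y')\|\le C_B\|y-y'\|.\tag{13}$$

Fix a starting time $s\in[0,T]$. Let $\chi_t$ multiply the second component of a pair by $\mathbf 1_{t>s}$. Let $[t]_m$ be $t$ rounded down to a multiple of $T/m$. The Euler polygon $y^m=(h^m,z^m)$ is defined by
$$y_0^m=(h_0,\xi),\qquad\dot y_t^m=\chi_tA\Phi(y^m_{[t]_m}),$$
with $A$ acting on each component. The polygon lies in the span of a computation with $2m$ queries. Its first component needs only $m$ queries and depends on neither $s$ nor $\xi$. Let $\Upsilon^m$ be the corresponding polygon for (3) and (6).

**Lemma 4.** *Fix $m$ and two polygons $y^m,\bar y^m$, with possibly different inputs and starting times. Let $F:\mathbb R^4\to\mathbb R$ be continuous with $\log(1+|F(a)|)=o(|a|^2)$. For fixed $t,\bar t$,*
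$$\frac1n\sum_iF(y^m_{t,i},\bar y^m_{\bar t,i})\longrightarrow\mathbb EF(\Upsilon_t^m,\bar\Upsilon^m_{\bar t})\qquad\text{in probability}.$$

*Proof.* Form the matrix (11) for the joint computation. It has a fixed number of columns. Write each vector $y$ in the span as $Gc(y)$.

The coefficient vectors of $h_0,\bar h_0,\xi$ have the same Gram matrix as $u_0,\bar u_0,\Xi$. They are orthogonal to the coefficient vectors of the answers. For two queries $y,y'$,
$$\langle c(Ay),c(Ay')\rangle=\sigma^2\langle y,y'\rangle/n.\tag{14}$$

Suppose the Gram matrix of the coefficient vectors obtained so far converges in probability to that of their mean-field counterparts. These coefficients are then bounded in probability. Apply (A4) to the rows of $G$, and use continuity of Gaussian expectations in the covariance. It follows that empirical averages of continuous functions of these vectors, with the stated growth, converge to their mean-field values.

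In particular, this applies to the normalized inner products of the next query with itself and with earlier queries. By (14) and the isometry property of $\mathcal A$, the convergence of Gram matrices extends to the next answer. Induction proves the lemma. ∎

### C.3 Repeated Doubling of the Depth

Let $m_1$ be the largest power of two not exceeding $n^{3/4}$. Let $\mathcal T$ consist of the times $iT/n$, $0\le i\le n$, together with any fixed finite subset of $[0,T]$.

**Lemma 5.** *There are constants $B,C$ such that, for every sufficiently large fixed power of two $m_0$, the following hold w.h.p. For all $s\in\mathcal T$ and $t\le T$,*
$$\|y_t^{m_0}\|_\psi,\ \|y_t^{m_1}\|_\psi\le B,\qquad\|y_t^{m_1}-y_t^{m_0}\|_\psi\le C/\sqrt{m_0}.$$
*Moreover, wherever the derivative exists,*
$$\|\dot y_t^{m_1}-\chi_tA\Phi(y_t^{m_1})\|\le Cn^{-1/4}.\tag{15}$$

*Proof.* By Lemma 2 and a union bound, we may assume that for each $s\in\mathcal T$ and each power of two $m\le m_1$, the polygons $y^m$ and $y^{2m}$ lie in a common $6m$-flat subspace.

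*Initial depth.* Put $\rho=1+\sup_{t\le T}\sqrt{Q(t)}$. For large fixed $m_0$, Lemma 4 and convergence of the mean-field Euler scheme give $\|h_t^{m_0}\|\le\rho\sqrt n$ w.h.p. at the grid points, and hence for all $t$.

Once $\log n\ge6m_0$, (10) gives $\|h_t^{m_0}\|_\psi\le C\rho$. By Lemma 3, each Euler step multiplies $\|z^{m_0}\|$ by at most $1+C/m_0$. Thus $\|z_t^{m_0}\|\le C\sqrt n$ for all $s\in\mathcal T$. Using (10) again, we obtain
$$\|y_t^{m_0}\|_\psi\le B-1$$
for a constant $B$ that does not depend on $m_0$.

*Doubling.* Suppose $\|y_t^m\|_\psi\le B$ on $[0,T]$. Let $t_1$ be the first time that $\|y_t^{2m}\|_\psi=B$, or $T$ if there is no such time. On $[0,t_1]$, (12) bounds both speeds by $C\sqrt n$. Then (13) gives
$$\|\dot y_t^{2m}-\dot y_t^m\|\le C\|y_t^{2m}-y_t^m\|+C\sqrt n/m.$$
Grönwall's inequality and (10) yield, on this interval,
$$\|y_t^{2m}-y_t^m\|\le C\sqrt n/m,\qquad\|y_t^{2m}-y_t^m\|_\psi\le C_1/\sqrt m.$$
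Here $C_1$ depends on $B$ but not on $m_0$.

Take $m_0$ so large that $C_1\sum_{j\ge0}(2^jm_0)^{-1/2}<1$. Summing the increments obtained so far shows that $\|y_{t_1}^{2m}\|_\psi<B$. Hence $t_1=T$, and the induction continues up to $m_1$. The same sum bounds $\|y_t^{m_1}-y_t^{m_0}\|_\psi$.

Finally, (13) bounds the left side of (15) by $C\|y_t^{m_1}-y^{m_1}_{[t]_{m_1}}\|\le C\sqrt n/m_1$. ∎

## D Well-Posedness and Stability of Gradients

From now on, the reference path is $g_t=h_t^{m_1}$. Put $D_t=\mathrm{diag}(\phi'(g_t))$ and $M=M_B$. Then $M\to\infty$, $M=n^{o(1)}$, and $\sup_t\|D_t\|\le M$ w.h.p. Define the propagator by
$$\partial_tJ(t,s)=AD_tJ(t,s),\qquad J(s,s)=I.$$
Both $g$ and $J$ depend only on $(U,W)$.

### D.1 The Propagator

Grönwall's inequality gives only $\|J\|\le e^{CM}$, which can exceed every power of $n$. We prove a bound polynomial in $M$. We also show that $JA$ spreads localized errors.

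**Lemma 6.** *There is $H=n^{o(1)}$, with $H\ge1$, such that w.h.p., for all $0\le s\le t\le T$:*

1. *$\|J(t,s)\|\le H$;*
2. *$\|J(t,s)A\|_{\ell^{3/2}\to\ell^3}\le n^{-1/25}$;*
3. *if $s\in\mathcal T$, the polygon with starting time $s$ satisfies $\|J(t,s)\xi-z_t^{m_1}\|\le n^{-1/5}$;*
4. *every row of $J(t,s)$ has norm at most $C\sqrt{\log n}$, and $\|D_TJ(T,s)\|_F\le C\sqrt n$.*

*Proof.* Consider a grid $t_i=i\kappa$ with $\kappa=T/L$. Let $\widehat D_i$ be the average of $D_t$ on $[t_i,t_{i+1}]$. Define
$$P_{b,a}=(I+\kappa A\widehat D_{b-1})\cdots(I+\kappa A\widehat D_a),\qquad P_{a,a}=I.$$
When $\kappa M\le1$, the one-step error $\mathcal E_i=J(t_{i+1},t_i)-I-\kappa A\widehat D_i$ has norm at most $C\kappa^2M^2$. Telescoping gives
$$J(t_b,t_a)-P_{b,a}=\sum_{i=a}^{b-1}J(t_b,t_{i+1})\,\mathcal E_i\,P_{i,a}.\tag{16}$$

Fix $a$ and an index set $\mathcal I$, and let $\mathbf e_j$ be the coordinate vectors. Compute $g$ first. For each $j\in\mathcal I$, query $\mathbf e_j$ and then, successively, $\widehat D_iP_{i,a}A\mathbf e_j$ for $a\le i<L$. This uses at most $k=m_1+|\mathcal I|(L+1)$ queries, and the span contains all the vectors $P_{b,a}A\mathbf e_j$.

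If this span is $k$-flat and $kM^2\le n$, Lemma 3 gives $\|\widehat D_iy\|\le C\|y\|$ on it. Consequently,
$$\|P_{b,a}Ay\|\le(1+C\kappa)^L\|Ay\|\le C\|y\|\qquad\text{for all }y\text{ supported on }\mathcal I.\tag{17}$$

*Part 1.* Take $L=\lceil M^{10}\rceil$. Partition the coordinates into at most $8LM^2$ deterministic blocks of size at most $n/(4LM^2)$. By Lemma 2, (17) holds w.h.p. for every block and all $a\le b$. Cauchy–Schwarz then gives $\|P_{b,a}A\|\le CM\sqrt L$. The identity
$$P_{b,a}=I+\kappa\sum_{i=a}^{b-1}P_{b,i+1}A\widehat D_i$$
implies $\|P_{b,a}\|\le CM^2\sqrt L$.

Let $X$ be the largest norm of $J(t_b,t_a)$ on the grid. By (16),
$$X\le CM^2\sqrt L+CM^4L^{-1/2}X.$$
Since $M^4L^{-1/2}\to0$, we obtain $X\le CM^7$. Off-grid times cost a factor $e^{C\kappa M}\le C$. This proves part 1. It also shows that $J$ is $CMH$-Lipschitz in each time argument.

*Part 2.* Take $L=m_1$ and $\mathcal I=\{j\}$. A union bound over $a$ and $j$ shows that all the corresponding spans are $3m_1$-flat w.h.p. By (17) and (10),
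$$\|P_{b,a}A\mathbf e_j\|\le C,\qquad\|P_{b,a}A\mathbf e_j\|_\infty\le Cn^{-1/8}.$$
Applying (16) to $A\mathbf e_j$ gives an error of at most $CHM^2/m_1$. Moving to off-grid times costs at most $CMH/m_1$. Every entry of $J(t,s)A$ is therefore at most $Cn^{-1/8}$ in absolute value. Now (A5) gives the bound $n^{-1/24+o(1)}$.

*Part 3.* By (15) and Duhamel's formula, the error is at most $CHn^{-1/4}$.

*Part 4.* Part 3, Lemma 5 and (12) show that, w.h.p., for all $s\in\mathcal T$ and $t\ge s$,
$$\|J(t,s)\xi\|_\infty\le C\sqrt{\log n},\qquad\|D_TJ(T,s)\xi\|\le C\sqrt n.$$
By Markov's inequality, w.h.p. over $(U,W)$, this event has conditional probability at least $1/2$. Apply (A2), conditionally on $(U,W)$, to each coordinate of $J(t,s)\xi$ and to $D_TJ(T,s)\xi$. This proves part 4 for $s\in\mathcal T$. Rounding any other $s$ down to $\mathcal T$ changes $J$ by at most $n^{-1+o(1)}$ in operator norm, which is negligible in both bounds. ∎

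### D.2 Perturbations of the Linearized Flow

**Lemma 7.** *Work on the event of Lemma 6. Suppose that, on a subinterval $[s,t_1]$ of $[0,T]$,*
$$\dot\delta_t=A\big(D_t+\mathrm{diag}(E_t)\big)\delta_t+F_t,\qquad\sup_t\|E_t\|_3\le\Gamma\le n^{1/30}.$$
*Put $\beta=\|\delta_s\|+\int_s^{t_1}\|F_t\|\,dt$. Then, on this interval,*
$$\|\delta_t\|_3\le2H\beta,\qquad\|\delta_t\|_\infty\le C_2\sqrt{\log n}\,\beta,\qquad\|\delta_t\|\le CH^2(1+\Gamma)\beta.$$

*Proof.* Duhamel's formula reads
$$\delta_t=J(t,s)\delta_s+\int_s^tJ(t,r)F_r\,dr+\int_s^tJ(t,r)A\,\mathrm{diag}(E_r)\delta_r\,dr.$$
The first two terms together have Euclidean norm at most $H\beta$ and sup norm at most $C\sqrt{\log n}\,\beta$.

Hölder's inequality gives $\|\mathrm{diag}(E_r)\delta_r\|_{3/2}\le\Gamma\|\delta_r\|_3$. By part 2 of Lemma 6, the last term has $\ell^3$ norm at most $Tn^{-1/150}\sup_r\|\delta_r\|_3$. Absorbing it proves the first bound.

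The last term therefore has sup norm at most $2THn^{-1/150}\beta\le\beta$. Since $\|\cdot\|\le\|\cdot\|_{3/2}$, its Euclidean norm is at most $CH^2\Gamma\beta$. This proves the other two bounds. ∎

### D.3 The Forward ODE

**Lemma 8.** *Fix $R>0$. W.h.p., for every $\theta'$ with $\|\theta'-\theta^0\|\le R$, the corresponding forward solution $h'_t$ exists on $[0,T]$, and*
$$\sup_t\|h'_t-g_t\|_\infty\le C_R\sqrt{\log n},\qquad\sup_t\|h'_t-g_t\|\le n^{o(1)}.$$
*At $\theta^0$, moreover, $\sup_t\|h_t-g_t\|\le n^{-1/4+o(1)}$.*

*Proof.* Write the perturbed matrix as $A'=A+\Delta$, where $\|\Delta\|\le\sigma R/\sqrt n$. The difference $\delta=h'-g$ satisfies the equation of Lemma 7, with
$$E_t=\int_0^1[\phi'(g_t+r\delta_t)-\phi'(g_t)]\,dr,\qquad F_t=\Delta\phi(h'_t)+A\phi(g_t)-\dot g_t.$$
Let $B'$ be a constant to be chosen. Consider an initial interval on which $h'$ exists and
$$\|\delta_t\|_\infty\le B'\sqrt{\log n},\qquad\|\delta_t\|_3\le n^{1/40}.\tag{18}$$
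Both inequalities are strict at $t=0$, since $\|\delta_0\|\le\sqrt qR$.

On this interval, Assumption 1 gives $\|E_t\|_3\le n^{o(1)}\|\delta_t\|_3\le n^{1/30}$. It also gives
$$\|\phi(h'_t)-\phi(g_t)\|\le n^{1/6+o(1)}\|\delta_t\|_3\le\sqrt n.$$
By (12) and (15), $\beta\le\beta_R$ for a constant $\beta_R$ that is independent of $B'$ once $n$ is large.

Choose $B'=2C_2\beta_R$. Lemma 7 then improves both inequalities in (18) strictly. By continuity and the continuation theorem for ODEs, $h'$ exists on $[0,T]$ and (18) holds throughout.

We now have $\|\delta_t\|_3\le2H\beta_R$, so we may take $\Gamma=n^{o(1)}$ in Lemma 7. This gives $\|\delta_t\|\le n^{o(1)}\beta$. At $\theta^0$, (15) gives $\beta\le Cn^{-1/4}$. ∎

Together with Lemma 5, this proves the existence and sup-norm assertions of Theorem 1.

### D.4 The Backward ODE: Proof of Proposition 2

Define the reference adjoint
$$\mu_t=\frac{\sigma_v}{\sqrt n}J(T,t)^\top D_Tv,\qquad\text{so that}\qquad-\dot\mu_t=D_tA^\top\mu_t.$$
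Given $(U,W)$, it is a linear image of $v$. By Lemma 6, this linear map has Frobenius norm at most $C$ and operator norm at most $n^{-1/2+o(1)}$. Apply (A2) and a union bound over $t\in\mathcal T$ and the coordinates. Since $\mu_t$ is $n^{o(1)}$-Lipschitz in $t$, we obtain w.h.p.
$$\sup_t\|\mu_t\|\le C,\qquad\sup_t\|A^\top\mu_t\|_\infty\le n^{-1/2+o(1)}.\tag{19}$$

For $\theta'$ in the ball, put $D'_t=\mathrm{diag}(\phi'(h'_t))$. Lemma 8 and Assumption 1 give
$$\|\phi(h'_t)-\phi(g_t)\|+\|\phi'(h'_t)-\phi'(g_t)\|+\|D'_t\|\le n^{o(1)}.\tag{20}$$
Apply Lemma 7 to $\dot\delta=A'D'_t\delta$, with $E_t=\phi'(h'_t)-\phi'(g_t)$ and $F_t=\Delta D'_t\delta_t$. This yields
$$\sup_t\|\delta_t\|\le n^{o(1)}\|\delta_s\|+n^{-1/2+o(1)}\sup_t\|\delta_t\|.$$
Thus the propagator $J'$ of $A'D'_t$ has norm at most $n^{o(1)}$.

Let $\lambda'$ be the adjoint state at $\theta'$, and put $\nu=\lambda'-\mu$. Then
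$$\nu_T=\frac{\sigma_v}{\sqrt n}\big[D'_T(v'-v)+(D'_T-D_T)v\big],$$
$$-\dot\nu_t=D'_tA'^\top\nu_t+D'_t\Delta^\top\mu_t+(D'_t-D_t)A^\top\mu_t.$$
By (19), (20) and $\|v\|_\infty\le\log n$, the terminal value and both forcing terms have norm at most $n^{-1/2+o(1)}$. The homogeneous equation is propagated by $J'^\top$. Hence $\sup_t\|\nu_t\|\le n^{-1/2+o(1)}$.

Let $\widehat\nabla(x)$ be given by (2) with $(g,\mu)$ in place of $(h,\lambda)$. The bound on $\nu$, together with (12), (19) and (20), gives
$$\|\widehat\nabla(x)\|\le C,\qquad\sup_{\|\theta'-\theta^0\|\le R}\|\nabla_\theta f(x;\theta')-\widehat\nabla(x)\|\le n^{-1/2+o(1)}.\tag{21}$$
Proposition 2 follows from the triangle inequality. ∎

## E NNGP and NTK Limits

Fix inputs $x,\bar x$ and times $s,t$, and include $s,t$ in $\mathcal T$. Put $X=D_TJ(T,s)$ and $\bar X=\bar D_T\bar J(T,t)$. We claim that, in probability,
$$\frac{\|g_T\|^2}n\to Q(T),\qquad\frac{\langle\phi(g_s),\phi(\bar g_t)\rangle}n\to\mathbb E[\phi(u_s)\phi(\bar u_t)],\qquad\frac{\sigma_v^2\langle X\xi,\bar X\xi\rangle}n\to\Lambda(s,t).\tag{22}$$
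By Lemma 5, part 3 of Lemma 6 and (12), each left side is w.h.p. within $C/\sqrt{m_0}+o(1)$ of its counterpart at depth $m_0$. Lemma 4 identifies the limit of that counterpart. Letting $m_0\to\infty$ proves (22).

The first limit in (22) and Lemma 8 complete the proof of Theorem 1.

Given $(U,W)$, the outputs at finitely many inputs are jointly centered Gaussian, with covariances $\sigma_v^2\langle\phi(h_T),\phi(\bar h_T)\rangle/n$. By (20) and (22), these converge to $\Sigma^*$. Taking characteristic functions proves the NNGP limit.

For the NTK, note that
$$\langle\mu_s,\bar\mu_t\rangle=\frac{\sigma_v^2}n\,v^\top X\bar X^\top v\qquad\text{and}\qquad\frac{\sigma_v^2}n\,\xi^\top X^\top\bar X\xi$$
have the same conditional mean given $(U,W)$. Their conditional variances are at most $C\|X\|^2\|\bar X\|^2/n\le n^{-1+o(1)}$ w.h.p. Thus (22) implies $\langle\mu_s,\bar\mu_t\rangle\to\Lambda(s,t)$ in probability.

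Finally,
$$\langle\widehat\nabla(x),\widehat\nabla(\bar x)\rangle=\frac{\sigma_v^2}n\langle\phi(g_T),\phi(\bar g_T)\rangle+\sigma^2\int_0^T\!\!\int_0^T\frac{\langle\phi(g_s),\phi(\bar g_t)\rangle}n\langle\mu_s,\bar\mu_t\rangle\,ds\,dt+q\,x^\top\bar x\,\langle\mu_0,\bar\mu_0\rangle.$$
By (12) and (19), the integrand is bounded uniformly in $(s,t)$ on one event of probability tending to one. Restrict to that event and apply Fubini's theorem and bounded convergence. The expression tends in probability to $K_\infty(x,\bar x)$. Equation (21) completes the proof of Theorem 3. ∎

## F Blow-Up at Finite Width

**Lemma 9.** *W.h.p., $\|Ay\|_1\ge\frac\sigma{12}\sqrt n\,\|y\|$ for every $y\in[0,\infty)^n$.*

*Proof.* Take $K_1=\mathbb S^{n-1}\cap[0,\infty)^n$ and $K_2=\{\pm n^{-1/2}\}^n$. Then $\mathsf w(K_1)\le\mathbb E\|\gamma_+\|\le\sqrt{n/2}$ and $\mathsf w(K_2)=\sqrt{2n/\pi}$. By (A3),
$$\mathbb E\min_{y\in K_1}\frac{\|Wy\|_1}{\sqrt n}\ge\Big(\sqrt{2/\pi}-\sqrt{1/2}\Big)\sqrt n>0.09\sqrt n.$$
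The minimum is a $1$-Lipschitz function of $W$. Since $0.09>1/12$, (A2) finishes the proof. ∎

*Proof of Theorem 2.* Theorem 1 gives the lower bound on $\tau_n$ and settles the case $T_*=\infty$. Suppose $T_*<\infty$, and fix $0<\varepsilon<1$. Replacing $(\phi,W,\mathcal A)$ by $(-\phi,-W,-\mathcal A)$ if necessary, we may assume (5).

For $t<\tau_n$, define
$$Y_t=\int_0^t\big(\phi(h_s)+C_0\mathbf 1\big)\,ds.$$
Every coordinate of $Y_t$ is nonnegative and nondecreasing. Moreover, $h_t=h_0+AY_t-C_0tA\mathbf 1$. Thus w.h.p.
$$\|h_t-AY_t\|\le b\sqrt n\qquad\text{for }t<\min(\tau_n,T_*+1),\tag{23}$$
where $b=2\sqrt q+3\sigma C_0(T_*+1)$.

Let $\rho\ge48b/\sigma$ be a large constant. By Proposition 1, there is $t_0<T_*$ with $\sqrt{Q(t_0)}>3\sigma\rho+b$. Theorem 1 and (23) show that w.h.p. $\tau_n>t_0$ and $\|Y_{t_0}\|\ge\rho\sqrt n$. By monotonicity, this lower bound persists at all later times.

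Put $w(t)=\rho+\|Y_t\|_1/n$. For $t_0\le t<\min(\tau_n,T_*+1)$,
$$\frac{\|Y_t\|}{\sqrt n}\ge\max\Big(\rho,\frac{\|Y_t\|_1}n\Big)\ge\frac{w(t)}2.$$
Lemma 9 and (23) now give $\|h_t\|_1/n\ge\sigma w/24-b\ge\sigma w/48$. By (5) and Jensen's inequality,
$$\dot w\ge\frac cn\sum_i|h_{t,i}|^r\ge c\Big(\frac\sigma{48}\Big)^rw^r.$$
Since $w(t_0)\ge\rho$, a finite function can satisfy this inequality only for a time at most
$$\frac{(48/\sigma)^r}{c(r-1)}\,\rho^{1-r}.$$
Choose $\rho$ to make this less than $\varepsilon$. Then $\tau_n<T_*+\varepsilon$ w.h.p. ∎

## G Strict Positive Definiteness

*Proof of Proposition 3.* The Gram matrix of $K_\theta$ dominates that of the gradients in $v$. Passing to the limit gives $K_\infty\succeq\Sigma^*$, so it suffices to treat $\Sigma^*$. Let $\mathbf S=[\mathbb Eu_T(x_i)u_T(x_j)]$, and write $\odot k$ for an entrywise power.

*Non-polynomial activations.* Projection onto the span of $Z$ gives
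$$\mathbb E\big(u_T(x_i)\pm u_T(x_j)\big)^2\ge q\|x_i\pm x_j\|^2>0\qquad(i\ne j).$$
Hence the off-diagonal entries of $\mathbf S/Q(T)$ lie in $(-1,1)$, and $(\mathbf S/Q(T))^{\odot k}\to I$.

Let $c_k$ be the orthonormal Hermite coefficients of $a\mapsto\phi(\sqrt{Q(T)}\,a)$. Infinitely many are nonzero, and
$$[\Sigma^*(x_i,x_j)]=\sigma_v^2\sum_kc_k^2\,(\mathbf S/Q(T))^{\odot k}.$$
Every term is positive semidefinite, and some term is positive definite.

*Polynomials of degree $p\ge2$.* Put $\mathbf X=[x_i^\top x_j]$. Keep two consecutive terms of (8). For arbitrarily large $k$, there is then $\epsilon_k>0$ such that
$$\mathbf S\succeq\epsilon_k\big(\mathbf X^{\odot k}+\mathbf X^{\odot(k+p-1)}\big).$$
If no two inputs are equal or antipodal, the matrix in parentheses tends to $2I$. If $p$ is even, the two exponents have opposite parity. The antipodal entries then cancel, so the same limit holds for any distinct inputs.

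Thus $\mathbf S\succ0$. By (7) and the Schur product theorem,
$$[\Sigma^*(x_i,x_j)]\succeq\sigma_v^2a_p^2\,p!\,\mathbf S^{\odot p}\succ0.\qquad∎$$

## H Global Convergence

*Proof of Theorem 4.* Fix $\varepsilon>0$. By Theorem 3, $\mathcal L(\theta^0)$ is bounded in probability. Choose a constant $R$ such that $4\sqrt{\lambda_+\mathcal L(\theta^0)}/\lambda_-\le R$ with probability at least $1-\varepsilon$ for large $n$.

Let $\mathcal J(\theta)$ be the Jacobian of the $N$ outputs, and put $\mathbf K=[K_\infty(x_i,x_j)]$. By Propositions 2 and 3 and Theorem 3, w.h.p. the outputs are defined on the ball of radius $R$ around $\theta^0$, and
$$\|\mathcal J(\theta)\mathcal J(\theta')^\top-\mathbf K\|\le\lambda_-/2\tag{24}$$
for all $\theta,\theta'$ in this ball. In particular, $\|\mathcal J(\theta)\|^2\le2\lambda_+$.

Let $r^k$ be the residual vector at step $k$. Suppose that, for $j\le k$, the iterate $\theta^j$ lies in the ball and $\|r^j\|\le(1-\eta\lambda_-/2)^j\|r^0\|$. Then
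$$\|\theta^{k+1}-\theta^0\|\le\eta\sqrt{2\lambda_+}\sum_{j\le k}\|r^j\|\le\frac{4\sqrt{\lambda_+\mathcal L(\theta^0)}}{\lambda_-}\le R.$$
The segment from $\theta^k$ to $\theta^{k+1}$ therefore lies in the ball. If $\overline{\mathcal J}$ is the average Jacobian on this segment, then
$$r^{k+1}=\big(I-\eta\,\overline{\mathcal J}\,\mathcal J(\theta^k)^\top\big)r^k.$$
Since $\|I-\eta\mathbf K\|=1-\eta\lambda_-$, (24) gives $\|r^{k+1}\|\le(1-\eta\lambda_-/2)\|r^k\|$. This closes the induction. As $\varepsilon$ was arbitrary, the theorem follows. ∎

## I Related Works

**Kernels of Neural ODEs.** The closest work is Gao et al. (2025), from which we take the model and the quadratic experiment. Muça Cirone et al. (2023) earlier derived a two-time kernel equation of the form (4) for weight-tied controlled ResNets. They assume linear growth, and require Lipschitz continuity to exchange the width and depth limits. Yang (2019, 2020) allows rapidly growing activations at fixed depth, where blow-up cannot occur. Lemma 4 is a version of his master theorem. Chaintron et al. (2026) represent infinite Gaussian weights by isometries, as we do in (3), for a different ResNet limit with bounded $\phi'$ and $\phi''$. We know of no earlier result that identifies the limiting lifespan of (1) or proves global convergence up to it.

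**Random dynamical systems.** Equation (4) is a dynamical mean-field equation of the type introduced by Sompolinsky et al. (1988). Rigorous derivations for related systems include Ben Arous and Guionnet (1995), for bounded spins, and Celentano et al. (2021), for Lipschitz flows. Roy et al. (2019) study random Lotka–Volterra systems, which can grow without bound, using the cavity method and simulations.

**Techniques.** The representation (11) comes from the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Li and Wei (2022) use such Gaussian expansions for polynomially many iterations of approximate message passing. The flatness of Gaussian subspaces is classical. Lemma 7 follows the pattern of small-data arguments for dispersive equations. The last step of Theorem 2 is an averaging argument in the spirit of Kaplan (1963), made possible here by Gordon's inequality.

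The non-polynomial case of Proposition 3 uses the Hermite method of Daniely et al. (2016) and Jacot et al. (2018). Appendix H is the standard lazy-training induction (Du et al., 2019; Chizat et al., 2019). The steps developed here are the depth-doubling argument of Lemma 5, the propagator bounds of Lemma 6, the use of the positive orthant to force blow-up, and the polynomial lower bound (8).
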